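\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}

\newcommand{\harp}{\upharpoonright}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\pdeep}{\text{-deep}_{\mathrm{PL}}}
\newcommand{\cp}{\mathrm{P}}
\newcommand{\cnp}{\mathrm{NP}}
\newcommand{\ce}{\mathrm{E}}
\newcommand{\cexp}{\mathrm{EXP}}
\newcommand{\dt}{\mathrm{DTIME}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\low}{\mathrm{Low}(\ce,\cexp)}

\begin{document}

\title{Polylog Depth and a Posner--Robinson Theorem for $\ce$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moser showed that a polylog deep set can be low. We ask whether a deep set at least becomes powerful when joined with a suitable oracle, as every noncomputable set does by the Posner--Robinson theorem. The answer depends on the depth magnitude. For every $\log^{2+\epsilon}n$-deep set $A$ there is an oracle $G$ such that $A\oplus G$ decides all of $\cp^G$ within one fixed polynomial time bound. If the prefixes of $A$ need $\log^{2+\epsilon}n$ bits even in time $2^{\log^\epsilon n}$, then $G$ can be chosen with $\cexp^G\subseteq\cp^{A\oplus G}$, and also in $\low$ when $A\in\cexp$. Both conclusions fail for some sets in $\cexp$ of magnitude $\log^{1+o(1)}n$. The exponent $2$ is optimal relative to an oracle, and drops to $1$ if $\cp=\cnp$. We also characterise the sets in $\cexp$ whose join with some $\low$ set is Turing complete for $\cexp$. $\sat$ is such a set iff $\sat\notin\text{io-}\dt(2^{n^\epsilon})$ for some $\epsilon>0$.

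Keywords: logical depth; Kolmogorov complexity; highness and lowness; relativisation.
\end{abstract}

\section{Introduction}

Logical depth was proposed by Bennett \cite{Ben} as a way of recognising useful information. A sequence is deep if the shortest descriptions of its prefixes are slow to decode. The number of bits lost by insisting on speed is its depth magnitude. In computability theory the link with usefulness can be made precise. Juedes, Lathrop and Lutz \cite{JLL} proved that a sequence is deep if it computes every computable set within a single computable time bound. Moser and Stephan \cite{MS} proved that the high Turing degrees are exactly those containing a set of linear depth magnitude.

Moser \cite{Mos} carried this study into complexity theory. His polylog depth compares polylogarithmic with quasipolynomial decoding time, which amounts to comparing $\cp$ with $\cexp$. He showed that the polynomial Turing degree of a high set in $\ce$ contains a polylog deep set. He also constructed a polylog deep set $A$ that is low, in the sense that $\ce^A\subseteq\cexp$. Thus a deep set, taken alone, can be useless as an oracle.

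In computability theory a set that is useless alone is still useful in company. Posner and Robinson \cite{PR} proved that for every noncomputable $A$ there is a set $G$ such that $A\oplus G$ computes the halting problem relative to $G$. If $A$ is $\Delta^0_2$, then $G$ can be taken low. In this paper we ask the corresponding question for $\ce$: \emph{is every polylog deep set useful, or even high, relative to some oracle, and can that oracle be low?} As far as we know this has not been considered. Relativised depth was studied in \cite{BDM}, but in the computability setting and with the different aim of finding which oracles create or destroy depth.

We first characterise the sets $A\in\cexp$ for which $A\oplus G$ is $\cexp$-complete for some low $G$. They are the sets for which one can prepare, in exponential time, a questionnaire whose answers are hard to describe even when the questions are known. This holds for every $A\in\cexp$ whose prefixes need $\log^{2+\epsilon}n$ bits in time $2^{\log^\epsilon n}$. It holds for some low sets, so two low sets can have a complete join. It holds for $\sat$ exactly when $\sat$ needs time $2^{n^{\Omega(1)}}$ at almost all lengths.

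Our main result assumes polylog depth alone. Every set $A$ of magnitude $\log^{2+\epsilon}n$, whatever its complexity, is useful relative to some oracle $G$: the join $A\oplus G$ decides all of $\cp^G$ within one fixed polynomial time bound. This is the polynomial form of the usefulness of \cite{JLL}. With the larger time bound of the previous paragraph, $A$ is high relative to $G$.

Next we show that some lower bound on the magnitude is needed. There are sets in $\cexp$ of magnitude $\log^{1+o(1)}n$ that are neither useful nor high relative to any oracle, and the low deep set of \cite{Mos} shares this defect. So the critical magnitude is $\log^\theta n$ for some $1\leq\theta\leq2$. We do not determine $\theta$, but we show that $\theta=1$ if $\cp=\cnp$, and that $\theta=2$ relative to an oracle. Raising the lower bound would therefore separate $\cp$ from $\cnp$, and lowering the upper bound needs a proof that does not relativise.

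Our oracles store the results of long computations at addresses those computations never query. This idea is due to Wilson \cite{Wil}, whose addresses are supplied as advice. Addresses determined by a given set appear in Kumabe--Slaman forcing \cite{SS}. Our difficulty is that a polynomial time machine must obtain the address from $A$, while exponentially many computations try to guess it. Hardness against polynomial time only yields an address that most of them miss. We therefore chain many addresses, hiding the questions for each one behind the previous one. To pass from guessed addresses to short programs we use a quantitative form of a theorem of Amir, Beigel and Gasarch \cite{ABG} on help bits; see also \cite{BEG}. The exponents $1$ and $2$ have a precedent in the advice complexity of $\cp$-selective sets. There quadratic advice suffices \cite{Ko}, linear advice suffices if $\cp=\cnp$ \cite{HT}, and random tournaments give an oracle where it does not \cite{Tha}. Our lower bound oracle also uses a random tournament.

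\section{Preliminaries}

We mostly follow the notation of \cite{Mos}. Logarithms are binary and rounded down, and $\log^{(2)}n=\log\log n$. A set of strings is identified with its characteristic sequence, whose first $n$ bits are $A\harp n$. We write $A^{\leq\ell}$ for $A\cap\{0,1\}^{\leq\ell}$. It corresponds to $A\harp n$ with $n=2^{\ell+1}-1$, so that $\log n=\ell$. The bits of a string $x$ are $x[0],x[1],\ldots$, and $x[|x|]$ is an end marker. Tuples $\langle\cdots\rangle$ are coded in linear length.

Let $\pl=\{k\log^kn:k\in\mathbb N\}$, $\ce=\dt(2^{O(n)})$ and $\cexp=\dt(2^{n^{O(1)}})$. Completeness refers to $\leq^p_T$. A set is in io-$\dt(T)$ if, for infinitely many $n$, it agrees on $\{0,1\}^n$ with one fixed set in $\dt(T)$. We assume that formulas can be padded to any greater length.

Programs run on a fixed universal oracle machine $U$ with polynomial simulation overhead, and may contain advice. As in \cite{ABKMR,Mos}, $C^t(x)$ is the least length of a program that, given $i\leq|x|$ and $b$, decides whether $x[i]=b$ in $t(|x|)$ steps, where $U$ has random access to the program. A number in place of $t$ denotes that many steps. If a program of length $a$ decides $A^{\leq\ell}$ in $T$ steps, then $C^{T'}(A^{\leq\ell})\leq a+O(\log\ell)$ with $T'=(a\ell T)^{O(1)}$.

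\begin{definition}[\cite{Mos}]
A set $A$ is $f\pdeep$ if for every $t\in\pl$ there is $t'\in2^{\pl}$ with $C^t(A\harp n)-C^{t'}(A\harp n)\geq f(n)$ for almost all $n$. It is $(t,f)$-complex if $C^t(A\harp n)\geq f(n)$ for almost all $n$.
\end{definition}

An $f\pdeep$ set is $(t,f)$-complex for every $t\in\pl$, and this is the only consequence of depth that our constructions use. If $A\in\cexp$ then $C^{t'}(A\harp n)=O(\log n)$ for some $t'\in2^{\pl}$. So for sets in $\cexp$ the converse holds up to $O(\log n)$.

\begin{definition}
Let $A$ and $G$ be sets.
\begin{enumerate}
\item $G$ is \emph{low} if it is $\low$, i.e.\ $\ce^G\subseteq\cexp$.
\item $A$ is \emph{high relative to $G$} if $\ce^{\ce^G}\subseteq\ce^{A\oplus G}$. It is \emph{high} if this holds for $G=\emptyset$.
\item $A$ is \emph{useful relative to $G$} if $\cp^G\subseteq\dt^{A\oplus G}(n^c)$ for some constant $c$.
\end{enumerate}
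\end{definition}

By padding, $G$ is low iff $\cexp^G=\cexp$. In particular low sets lie in $\cexp$. If $\cexp^G\subseteq\cp^{A\oplus G}$, then $A$ is high relative to $G$.

We use highness through the following observation. Let $w^G_m$ be the first string of length $2m$ that no shorter program prints in $2^{m^2}$ steps with oracle $G$.

\begin{lemma}\label{l.high}
If $A$ is high relative to $G$, then $1^m\mapsto w^G_m$ is computable in polynomial time with oracle $A\oplus G$.
\end{lemma}
\begin{proof}
With oracle $G$ one finds $w^G_m$ in $2^{O(m^2)}$ steps. Writing $m$ and $i$ in binary, the set $\{\langle m,i\rangle:w^G_m[i]=1\}$ is therefore in $\ce^{\ce^G}$, by one query padded to length $m^3$. Hence it is in $\ce^{A\oplus G}$, and each bit of $w^G_m$ costs $2^{O(\log m)}$ steps.
\end{proof}

\section{Locked oracles}\label{s.lock}

A \emph{tree} $\tau$ of depth $d\geq1$ assigns a label $\tau(v)\in\{0,1\}^*$ to every $v\in\{0,1\}^{<d}$. The label is the question asked after receiving the answers $v$. The \emph{path} of $A$ is the string $A(\tau)\in\{0,1\}^d$ defined by
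$$A(\tau)[i]=1\iff\tau(A(\tau)\harp i)\in A.$$
A $k$-tuple $y=(y_0,\ldots,y_{k-1})$ of strings is regarded as the tree with $\tau(v)=y_{|v|}$. Thus $A(y)$ lists the membership bits of its entries.

Fix a set $A$. All our positive results build an oracle $G$ by the following scheme. It runs in stages, and stage $j$ has two parameters $m_j$ and $T_j$. The \emph{jobs} of stage $j$ are the programs of length at most $m_j$, each run with an oracle for $T_j$ steps. We maintain a finite set $H$ and a string $\sigma$ called the \emph{key}, both initially empty. A stage adds one or more locks and is then closed.
\begin{itemize}
\item To \emph{add the lock} $\tau$, put $\langle\sigma,0,v,i,\tau(v)[i]\rangle$ into $H$ for every labelled node $v$ and every $i\leq|\tau(v)|$. Then replace $\sigma$ by $\sigma A(\tau)$. A job \emph{opens} this lock if, run with the resulting $H$ as oracle, it queries a tuple whose first component has the new key as a prefix.
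\item To \emph{close the stage}, run every job $z$ with oracle $H$. Then put $\langle\sigma,1,z\rangle$ into $H$ for those that accepted.
\end{itemize}
Let $G$ be the union of all the sets $H$. A stage is \emph{secure} if each of its jobs fails to open at least one of its locks.

\begin{lemma}\label{l.lock}
Let $\sigma$ be the final key of a secure stage. A job $z$ of this stage accepts with oracle $G$ iff $\langle\sigma,1,z\rangle\in G$. Given the number of locks added up to the end of the stage, $A\oplus G$ computes $\sigma$ in time polynomial in that number and in the depths and label lengths of those locks.
\end{lemma}
\begin{proof}
Take a lock of the stage that $z$ does not open, and let $\sigma'$ be the key just after it. Every tuple added later has $\sigma'$ as a prefix of its first component, and $z$ queries no such tuple. So $z$ has the same run with every later $H$ and with $G$. Different stages have different final keys, which gives the first assertion.

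At most one tree is stored under any key. Knowing that key, read the label of the root from $G$, ask $A$ about it, move to the indicated child, and continue until an unlabelled node is reached. This yields the next key. Repeat, starting from the empty key.
\end{proof}

A job that opens a lock has included the path of $A$ among its queries. The next lemma turns short lists of candidate paths into short programs for $A$. The first part follows the idea of \cite{ABG}, proved here with the halving algorithm \cite{Lit} and a standard minimax argument. The second part uses hashing by primes as in \cite{BFL}.

\begin{lemma}\label{l.list}
Suppose a program of length $a$ maps every $k$-tuple $y$ of strings of length at most $\ell$, in $T$ steps, to a list of at most $2^{k/4}$ strings of length $k$ that contains $A(y)$. Then, with $T'=(ak\ell T)^{O(1)}$,
$$C^{T'}(A^{\leq\ell})=O(a+k\ell^2).$$
If $\cp=\cnp$, the bound can be replaced by $O(a+k\ell+\log T)$. All implied constants are absolute.
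\end{lemma}
\begin{proof}
A \emph{predictor} consists of a position $i<k$, strings $y_{i'}$ for all $i'\neq i$, and the correct membership bits of $y_0,\ldots,y_{i-1}$. On input $x$ it sets $y_i=x$, computes the list for $y$, and keeps the entries that begin with the stored bits. It outputs their majority bit at position $i$, with ties resolved to $0$.

Fix $y$, and for each $i$ run the corresponding predictor on $y_i$. An error at position $i$ at least halves the number of entries kept, and $A(y)$ is always kept. So there are at most $k/4$ errors. Now let $D$ be any distribution on $\{0,1\}^{\leq\ell}$. Drawing the entries of $y$ independently from $D$ and $i$ uniformly, we see that some predictor has error at most $1/4$ under $D$.

By the minimax theorem, some distribution on predictors has error at most $1/4$ on every input. By the Chernoff bound and a union bound over the fewer than $2^{\ell+1}$ inputs, the majority of some $O(\ell)$ predictors is correct everywhere. Each predictor takes $O(k\ell)$ bits, which proves the first bound.

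Assume $\cp=\cnp$. Let $\mathcal F$ be the family of all $B\subseteq\{0,1\}^{\leq\ell}$ such that $B(y)$ is on the list for every $y$. It shatters no set of size $k$, so $|\mathcal F|\leq2^{k(\ell+1)}$ by the Sauer--Shelah lemma. By the first part, $A^{\leq\ell}$ has a circuit with a code of some length $s=(ak\ell T)^{O(1)}$. Let $S$ contain the least $s$-bit circuit code of each member of $\mathcal F$ that has one, and let $\alpha\in S$ be the code of $A^{\leq\ell}$.

For $\beta\in S\setminus\{\alpha\}$, the integer $\alpha-\beta$ has at most $s$ prime factors. So for one of the first $s|S|+1$ primes $q$, no other member of $S$ is congruent to $\alpha$ modulo $q$. This $q$ has $O(k\ell+\log s)$ bits. Given the listing program, $q$, $\alpha\bmod q$, and $k,\ell,T,s$ in unary, finding $\alpha$ is a search problem in the polynomial hierarchy. It is therefore solvable in polynomial time. Written in binary, these data take $O(a+k\ell+\log T)$ bits.
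\end{proof}

\section{Joining with a low set}

Let $C^T(w\mid\tau)$ be the least length of a program that prints $w$ in $T$ steps, when it is given the depth of $\tau$ and may ask for the label of any node.

\begin{definition}
A set $A$ is \emph{deep on trees} if there are trees $\tau_m$, with depth and label lengths $m^{O(1)}$ and computable in time $2^{m^{O(1)}}$, such that $C^{2^m}(A(\tau_m)\mid\tau_m)\geq m$ for almost all $m$.
\end{definition}

For $A\in\cexp$ these paths have descriptions of $O(\log m)$ bits in time $2^{m^{O(1)}}$, so this is a conditional form of depth. The following result shows that it is exactly what is needed to join a low set to a complete one. The idea is that each tree $\tau_m$ is a lock that no job can open.

\begin{theorem}\label{t.join}
For $A\in\cexp$ the following are equivalent.
\begin{enumerate}
\item $A\oplus G$ is $\cexp$-complete for some low $G$.
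\item $A\oplus G$ is high for some low $G$.
\item $A$ is deep on trees.
\end{enumerate}
\end{theorem}
\begin{proof}
Complete sets are high, so (1) implies (2).

Assume (2). Since $\ce^{\ce^G}\subseteq\ce^{\cexp}=\ce^{\ce}$, the set $A$ is high relative to $G$. By Lemma \ref{l.high} there is a machine $M$ with $M^{A\oplus G}(1^m)=w^G_m$. We may assume that, for all oracles, $M$ runs in polynomial time and makes exactly $q(m)$ queries to its first oracle, where $q$ is a polynomial. Let $\tau_m(v)$ be the next such query when the earlier ones are answered by $v$ and the queries to $G$ are answered correctly. Since $G\in\cexp$, the tree $\tau_m$ is computable in time $2^{m^{O(1)}}$.

With oracle $G$, each label can be computed in polynomial time, and so can $w^G_m$ from $A(\tau_m)$. If $C^{2^m}(A(\tau_m)\mid\tau_m)<m$, then a program of length $m+O(\log m)$ prints $w^G_m$ in $2^{O(m)}$ steps with oracle $G$. This is impossible for large $m$, so (3) holds.

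Assume (3). Since $A\in\cexp$, there is an integer $c\geq2$ such that, for large $m$, both $\tau_{m^2}$ and its path can be computed in $2^{m^c}$ steps. Let $m_1$ be a large constant, $m_{j+1}=m_j^c$ and $T_j=2^{m_j}$. Run the scheme of Section \ref{s.lock}, with the single lock $\tau_{m_j^2}$ at stage $j$. From $m_1$ and $j$, the key and the whole set $H$ at the end of stage $j$ can be computed in $2^{O(m_j^c)}=2^{O(m_{j+1})}$ steps. Here and in the next claim, the implied constants do not depend on $m_1$.

\begin{claim}
Every stage is secure.
\end{claim}
Suppose a job $z$ of stage $j$ opens the lock $\tau=\tau_{m_j^2}$ with its $i$th query. Given $m_1,j,z,i$ and access to $\tau$, we can recompute the earlier stages, replay $z$, and read $A(\tau)$ from that query. This program has length $O(m_j)$ and takes $2^{O(m_j)}$ steps. For large $m_1$ this contradicts $C^{2^{m_j^2}}(A(\tau)\mid\tau)\geq m_j^2$, which proves the claim.

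Let $L\in\cexp^G$. Whether $x\in L$ is decided with oracle $G$ by a program $z_x$ of length $|x|+O(1)$, easily obtained from $x$, in $2^{|x|^{O(1)}}$ steps. Choose the first stage $j$ whose parameters cover this length and this time bound. Then $m_j\leq|x|^{O(1)}$. By Lemma \ref{l.lock}, $A\oplus G$ finds the final key of that stage and looks up the result of $z_x$ in polynomial time. Without any oracle, the same result can be found in $2^{|x|^{O(1)}}$ steps by running the construction. Hence $\cexp^G=\cexp\subseteq\cp^{A\oplus G}$. So $G$ is low, $A\oplus G\in\cexp$, and (1) holds.
\end{proof}

The theorem applies whenever the prefixes of $A$ are complex enough.

\begin{corollary}\label{c.complex}
Let $\epsilon>0$ and let $A\in\cexp$ be $(2^{\log^\epsilon n},\log^{2+\epsilon}n)$-complex. Then $A\oplus G$ is $\cexp$-complete for some low $G$. If $\cp=\cnp$, the exponent $2+\epsilon$ can be replaced by $1+\epsilon$.
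\end{corollary}
\begin{proof}
Fix an integer $b>1/\epsilon$. Given $m$, let $\ell=m^b$ and $k=4m$. Suppose $C^{2^m}(A(y)\mid y)<m$ for every $k$-tuple $y$ of strings of length at most $\ell$. Running all programs shorter than $m$ then lists fewer than $2^{k/4}$ candidates, among them $A(y)$. This takes $2^{O(m)}$ steps and a program of length $O(\log m)$.

By Lemma \ref{l.list}, $A^{\leq\ell}$ has complexity $O(m\ell^2)$ in time $2^{O(m)}$, and complexity $O(m\ell)$ if $\cp=\cnp$. As $m=o(\ell^\epsilon)$, this is false for large $m$. So some tuple has $C^{2^m}(A(y)\mid y)\geq m$. Exhaustive search finds the first one in $2^{m^{O(1)}}$ steps, so $A$ is deep on trees.
\end{proof}

For $\sat$, the criterion reduces to a statement about running time alone.

\begin{corollary}
$\sat\oplus G$ is $\cexp$-complete for some low $G$ iff $\sat\notin\text{\rm io-}\dt(2^{n^\epsilon})$ for some $\epsilon>0$.
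\end{corollary}
\begin{proof}
Suppose such an $\epsilon$ exists, and fix an integer $b>1/\epsilon$. Regard a formula $\phi$ of length $\ell=m^b$ as having $\ell$ variables. Let $\tau_\phi$ be the tree of depth $\ell$ that asks at $v$ whether $v1$ extends to a satisfying assignment. If $\phi$ is satisfiable, the path $\sat(\tau_\phi)$ satisfies it.

Consider the algorithm that runs all programs shorter than $m$ on $\tau_\phi$ for $2^m$ steps, and accepts iff one prints a satisfying assignment. It takes $2^{O(m)}$ steps, so for almost every $m$ it errs on some $\phi$ of length $m^b$. Such a $\phi$ is satisfiable and has $C^{2^m}(\sat(\tau_\phi)\mid\tau_\phi)\geq m$. It can be found by exhaustive search, so $\sat$ is deep on trees.

Conversely, suppose no such $\epsilon$ exists. Let $\tau_m$ be trees with depth and label lengths at most $m^c$. Take an algorithm with time bound $O(2^{n^{1/(2c)}})$ that decides $\sat$ at infinitely many lengths $\ell$. For such an $\ell$ let $m=\lfloor\ell^{1/c}\rfloor$. By padding the labels to length $\ell$, a program of length $O(\log m)$ prints $\sat(\tau_m)$ in $2^{O(\sqrt m)}$ steps. So $\sat$ is not deep on trees.
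\end{proof}

Lowness of $A$ is no obstacle. The lowness argument in the next proof is that of Book, Orponen, Russo and Watanabe \cite{BORW}.

\begin{corollary}
There are two low sets whose join is $\cexp$-complete.
\end{corollary}
\begin{proof}
Call $m$ a level if it has the form $2^{2^j}$. For each level let $r_ms_m$, with $|r_m|=|s_m|=2m$, be the first string of length $4m$ that no shorter program prints in $2^{m^2}$ steps. Let $A=\{\langle r_m,i\rangle:s_m[i]=1\}$. Level $m$ is computable in $2^{O(m^2)}$ steps, so $A\in\cexp$.

The tuple $y=(\langle r_m,i\rangle)_{i<2m}$ has path $s_m$. For large levels $C^{2^m}(s_m\mid y)\geq m$, since otherwise $r_ms_m$ could be printed from $3m+O(\log m)$ bits in $2^{O(m)}$ steps. Every large integer has a level between itself and its square, so $A$ is deep on trees.

It remains to show that $A$ is low. Let $M^A$ run in time $2^{O(n)}$ on an input $x$ of length $n$. Suppose it queries a member of $A$ of level above $n^2$, and let $m$ be the level of the first such query. The levels up to $n^2$ are at most $\sqrt m$, so they can be computed in $2^{O(m)}$ steps. Thus $r_m$ can be printed in $2^{O(m)}$ steps from $x$ and the number of the query, which take $O(\sqrt m)$ bits. For large $n$ this contradicts the choice of $r_ms_m$. So only the levels up to $n^2$ matter, and $M^A(x)$ can be simulated in $2^{O(n^4)}$ steps.
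\end{proof}

\section{Usefulness and depth}

We now drop the assumption $A\in\cexp$, and in the first part below we assume only polylog depth.

\begin{theorem}\label{t.useful}
Let $A$ be any set and let $\epsilon>0$.
\begin{enumerate}
\item If $A$ is $(a\log^2n\log^{(2)}n)\pdeep$ for every constant $a$, in particular if $A$ is $\log^{2+\epsilon}n\pdeep$, then $A$ is useful relative to some oracle.
\item If $A$ is $(2^{\log^\epsilon n},\log^{2+\epsilon}n)$-complex, then $\cexp^G\subseteq\cp^{A\oplus G}$ for some $G$. Hence $A$ is high relative to $G$.
\end{enumerate}
If $\cp=\cnp$, the magnitude $\log^{1+\epsilon}n$ suffices in both parts.
\end{theorem}

In the first part a stage has exponentially many jobs, but a program that is to contradict depth has time to simulate only polynomially many. So we cannot argue that one lock keeps all jobs out. Instead we find a lock that keeps out half of them, place a second lock behind it for half of the rest, and continue. The following lemma carries this out.

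\begin{lemma}\label{l.chain}
There is a constant $c$ with the following property. Let $b\geq1$ and $j_0\geq3$ be integers. For $j\geq j_0$ let $m_j=2^{2^j}$ and $\ell_j=m_j^b$, and let $T_j$ be powers of two with $\ell_j\leq T_j\leq2^{m_j}$ and $T_{j+1}\geq T_j^2$. Suppose that for all $j\geq j_0$,
\begin{equation}\label{e.hard}
C^{T_j^c}(A^{\leq\ell_j})>c\,\ell_j^2\log T_j.
\end{equation}
Then there is a set $G$ such that, given $j$ and a program $z$ of length at most $m_j$, the oracle $A\oplus G$ decides in time $m_j^{O(b)}$ whether $z$ accepts within $T_j$ steps with oracle $G$.

If $\cp=\cnp$, the right side of (\ref{e.hard}) can be replaced by $c\,m_j\ell_j\log T_j$.
\end{lemma}
\begin{proof}[Proof (of Lemma \ref{l.chain})]
We run the scheme of Section \ref{s.lock} from stage $j_0$ on. Consider stage $j$, write $m,\ell,T$ for its parameters, and let $k=12\log T$. The stage adds $m+1$ locks, each a $k$-tuple of strings of length at most $\ell$. Call a job \emph{alive} if it has opened every lock added so far in this stage.

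\begin{claim}\label{c.half}
At each step there is a tuple that, if added as the next lock, is opened by at most half of the alive jobs.
\end{claim}
Suppose not. By averaging, for any nonempty set of tuples some alive job opens more than half of them. There are fewer than $2^{k(\ell+1)}$ tuples. So we can greedily select at most $k(\ell+1)$ jobs such that every tuple is opened by one of them.

Let $p$ be a program that stores the selected jobs, all locks added so far together with their paths, and the parameters of the stages up to $j$. The jobs take $O(mk\ell)$ bits. The data of stage $i\leq j$ take $O(m_ik\ell)$ bits, and $\sum_{i\leq j}m_i=O(m)$. So $|p|=O(mk\ell)$.

On input $y$, the program can decide membership in the set $H$ that results from adding the lock $y$. Queries about labels are answered from $y$ and the stored locks. A query for the result of a job of an earlier stage $i$, made under the final key of that stage, is answered by running that job. Its queries are answered recursively, according to $H$ as it was just before stage $i$ was closed. Each recursive call goes to an earlier stage, so one query causes at most
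$$\prod_{i<j}(T_i+1)\leq\Big(\prod_{i<j}T_i\Big)^2\leq T^2$$
calls. Thus a query of length at most $T$ costs $T^{O(1)}$ steps.

Let $\sigma$ be the key before $y$ is added. The program runs the selected jobs. Whenever a job queries a tuple whose first component extends $\sigma$ by at least $k$ bits, it lists the first $k$ of those bits. One of the jobs opens $y$, so the list contains $A(y)$. Since $T\geq\ell\geq256$, its size is at most $k(\ell+1)T\leq T^3=2^{k/4}$.

By Lemma \ref{l.list}, the complexity of $A^{\leq\ell}$ in time $T^{O(1)}$ is $O(mk\ell+k\ell^2)=O(\ell^2\log T)$. If $\cp=\cnp$ it is $O(m\ell\log T)$. All constants are absolute, so a large enough $c$ gives a contradiction. This proves the claim.

Choose every lock as in Claim \ref{c.half}. There are fewer than $2^{m+1}$ jobs, so none is alive after $m+1$ locks, and the stage is secure. Up to the end of the stage there are $O(m)$ locks, with depth at most $12m$ and labels of length at most $m^b$. Their exact number depends only on $j_0$ and $j$. Lemma \ref{l.lock} completes the proof.
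\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.useful})]
For the first part let $b=1$. Fix an integer $h\geq b$, and consider $T_j=m_j^h$ and $\log n=\ell_j$. The time bound in (\ref{e.hard}) is then polylogarithmic in $n$, and the right side is $ch\log^2n\log^{(2)}n$. By depth, (\ref{e.hard}) holds for all $j\geq J(h)$, for some $J(h)$. If $\cp=\cnp$ and $A$ is only $\log^{1+\epsilon}n\pdeep$, take $b>1/\epsilon$ instead. The modified right side is $O(\ell_j^{1+1/b}\log\ell_j)$, and the same conclusion follows.

We may assume that $J$ is increasing and $J(h)\geq h+2$. Put
$$j_0=J(b),\qquad h_j=\max\{h:J(h)\leq j\},\qquad T_j=m_j^{h_j}.$$
The sequence $h_j$ is nondecreasing and unbounded, and $b\leq h_j\leq j$. So Lemma \ref{l.chain} applies; let $G$ be the set it provides.

Let $L\in\cp^G$. Whether $x\in L$ is decided with oracle $G$ by a program $z_x$ that contains $x$, has length $|x|+O(1)$, and takes $|x|^{O(1)}$ steps. Take the least $j\geq j_0$ with $m_j\geq|z_x|$. For almost all $x$ we have $m_j\leq|z_x|^2$, and $z_x$ halts within $T_j$ steps because $h_j\to\infty$. So $A\oplus G$ decides $L$ in time $n^{O(b)}$, with an exponent independent of $L$.

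For the second part take $b>2/\epsilon$ and $T_j=2^{m_j}$. Since $m_j^2=o(\ell_j^\epsilon)$, the hypotheses of Lemma \ref{l.chain} hold for a large enough $j_0$, in both versions. For $L\in\cexp^G$, the program $z_x$ is a job that halts within the time bound of a stage with $m_j\leq|x|^{O(1)}$. Hence $L\in\cp^{A\oplus G}$.
\end{proof}

Highness does require some hardness against time $2^{n^{\Omega(1)}}$. If $A\in\dt(2^{n^\delta})$ for every $\delta>0$, then any polynomial time computation from $A\oplus G$ on input $1^m$ can be simulated from $G$ in $2^{O(m)}$ steps. By Lemma \ref{l.high}, such a set is high relative to no oracle.

\section{Deep sets that are never useful}

The following result shows that the exponent cannot be lowered to $1$. The idea is that a few long random members make a set deep, but a reduction learns very little from finding one: only which of its queries was the lucky one.

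\begin{theorem}\label{t.sparse}
Let $g$ be a nondecreasing unbounded function, computable in polynomial time, with $g(\ell)=\ell^{o(1)}$. There is a set $A\in\cexp$ that is $(g(\log n)\log n)\pdeep$ and $(n,g(\log n)\log n)$-complex, and is neither useful nor high relative to any oracle.
\end{theorem}

We derive this from a lemma on sparse sets. The lemma also covers the low deep set of \cite{Mos}, which has $\ell^{o(1)}$ members of length at most $\ell$.

\begin{lemma}\label{l.sparse}
If $A$ has $\ell^{o(1)}$ members of length at most $\ell$, then $A$ is neither useful nor high relative to any oracle.
\end{lemma}
\begin{proof}[Proof (of Lemma \ref{l.sparse})]
Fix $G$. A polynomial time computation from $A\oplus G$ on input $1^m$ can be replayed from $G$, given the positions at which members of $A$ are first queried. These take $m^{o(1)}$ bits. So the output is not $w^G_m$ for large $m$, and by Lemma \ref{l.high}, $A$ is not high relative to $G$.

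Suppose $\cp^G\subseteq\dt^{A\oplus G}(n^c)$. Let $M_0,M_1,\ldots$ list the machines with two oracles, each cut off after $n^{c+1}$ steps. We define a set $D$. Let $z$ be a tuple $\langle e,i_1,\ldots,i_s\rangle$ padded to length $m$, and let $z_r$ be $\langle e,i_1,\ldots,i_r\rangle$ padded to the same length. Let $F(z_0)=\emptyset$. Obtain $F(z_{r+1})$ from $F(z_r)$ by adding the $i_{r+1}$th query of $M_e^{F(z_r)\oplus G}(z_r)$ to its first oracle, if there is one. Put $z$ into $D$ iff $M_e^{F(z)\oplus G}(z)$ does not accept.

Then $D\in\cp^G$, so some $M_e^{A\oplus G}$ decides $D$ on all long inputs. Fix this $e$ and a large $m$. We choose $i_1,i_2,\ldots$ so that $F(z_r)$ consists of $r$ members of $A$. Given $z_r$, the runs of $M_e$ on $z_r$ with oracles $F(z_r)\oplus G$ and $A\oplus G$ have different results. So the former queries a member of $A\setminus F(z_r)$. Let $i_{r+1}$ be the number of that query.

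Each $i_r$ has $O(\log m)$ bits, so we can continue for $\sqrt m$ steps. This gives $\sqrt m$ members of $A$ of length at most $m^{c+1}$, a contradiction.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{t.sparse})]
For each large power of two $\ell$ let $r=8g(2\ell)$. Let $u_0\cdots u_{r-1}$, with $|u_i|=\ell/2$, be the first string of length $r\ell/2$ that no shorter program prints in $2^{\ell^2}$ steps. Put the strings $iu_i$ into $A$, where $i$ is written with $\ell/2$ bits. Then $A\in\cexp$, and Lemma \ref{l.sparse} applies.

Given a large $n$, let $\ell$ be the power of two with $\ell<\log n\leq2\ell$. From $\ell$ and a program witnessing $C^n(A\harp n)$, one can print $u_0\cdots u_{r-1}$ in $2^{O(\ell)}$ steps. Hence
$$C^n(A\harp n)\geq4\ell g(2\ell)-O(\log\ell)\geq2g(\log n)\log n-O(\log\ell).$$
Since $A\in\cexp$ and $g$ is unbounded, both the complexity and the depth follow.
\end{proof}

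The unconditional parts of Corollary \ref{c.complex} and Theorem \ref{t.useful} relativise. Our last result shows that relative to some oracle their exponent $2$ is optimal. The oracle takes two questions about $A$ and answers one of them. A machine that holds many questions can then answer almost all of them. A program that receives a single question must carry many others with it, and each is expensive to store.

\begin{theorem}\label{t.oracle}
There are an oracle $O$, a set $A\in\ce^O$ and $\gamma>0$ such that, relative to $O$, the set $A$ is $(\gamma\log^2n)\pdeep$ and $(n^\gamma,\gamma\log^2n)$-complex, while for every $G$ it is neither useful nor high relative to $O\oplus G$.
\end{theorem}
\begin{proof}
For each power of two $\ell\geq32$ make the following independent uniform choices. For each of the $N=2^{\ell/4}$ indices $i\in\{0,1\}^{\ell/4}$, choose $u_i\in\{0,1\}^{3\ell/4}$ and a bit $b_i$. For each unordered pair of distinct indices, choose one of the two as the loser. Call the strings $v_i=iu_i$ \emph{valid}, and let $A$ consist of all $v_i$ with $b_i=1$.

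The oracle $O$ tells whether a string is valid. Given two distinct valid strings of the same length, it also tells which is the loser, and the loser's bit. All other queries are answered negatively. Thus a query mentions at most two strings.

The probability that some index of length $\ell/4$ never loses is at most $N2^{1-N}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $\ell$. In that case $A\in\ce^O$ by exhaustive search.

\begin{claim}\label{c.lower}
Let $\ell$ be large. A fixed program with oracle $O$ decides $A$ on all valid strings of length $\ell$, within $T=2^{\ell/8}$ steps each, with probability at most $2^{-\ell^2/300}$.
\end{claim}
Fix the choices at all other lengths, and let $r=\ell/32$. Let $W$ be the set of indices $i$ such that $v_i$ is mentioned in the run on some other valid string of length $\ell$.

Suppose first that $|W|\geq3r$. Join each $i\in W$ to one index $f(i)\neq i$ whose run mentions $v_i$. Every subgraph of this graph has at most as many edges as vertices, hence a vertex of degree at most $2$. So the graph is $3$-colourable, and there is $I\subseteq W$ with $|I|=r$ and $f(I)\cap I=\emptyset$.

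Fix one of the at most $N^r$ possible sets $I$, and all choices except the $u_i$ with $i\in I$. The runs on the $v_{i'}$ with $i'\notin I$, taken in order, mention at most $2NT$ strings. If they mention every $v_i$ with $i\in I$, then the positions of the first mentions determine these strings. Indeed, the runs can be replayed from those positions, because any earlier string of length $\ell$ that begins with $i$ is invalid. Therefore
$$\Pr[|W|\geq3r]\leq N^r(2NT)^r2^{-3r\ell/4}=2^{\ell/32-\ell^2/256}.$$

Now fix a set $W_0$ of fewer than $3r$ indices. Condition on all the $u_i$, and on the bits and losers within $W_0$. For $i\notin W_0$, simulate the run on $v_i$ on the assumption that every member of $W_0$ loses to $i$. Stop if it mentions a valid string of length $\ell$ with index outside $W_0\cup\{i\}$. Let $\beta_i$ be the answer, or $0$ if there is none. The conditioning determines $\beta_i$.

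Consider the event that every member of $W_0$ does lose to $i$ and $b_i\neq\beta_i$. These events are independent for $i\notin W_0$, and each has probability at least $2^{-3r}$. If $W=W_0$ and one of them occurs, the program fails on $v_i$. Summing over $W_0$, the probability that $|W|<3r$ and the program is always correct is at most
$$(N+1)^{3r}\exp\big(-(N-3r)2^{-3r}\big)\leq2^{\ell^2}\exp(-2^{\ell/8}).$$
Adding the two bounds proves the claim.

Take a union bound over the programs of length at most $\ell^2/400$, and apply the Borel--Cantelli lemma. Almost surely, for almost all $\ell$, none of them succeeds. Fix such an outcome with $A\in\ce^O$. For large $n$, choose $\ell$ with $\ell<\log n\leq2\ell$. Then $n^{1/20}\leq2^{\ell/8}$, so relative to $O$ we have $C^{n^{1/20}}(A\harp n)>(\log^2n)/1600$. This gives the complexity and the depth with $\gamma=1/2000$.

Fix $G$ and let $X=O\oplus G$.

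\begin{claim}\label{c.trace}
There is an absolute constant $e$ such that the following holds for every machine $M$ and all large $m$. If $M^{A\oplus X}(1^m)$ prints $w$ within $s\geq m$ steps, then a program of length at most $e\log s$ prints $w$ in $s^e$ steps with oracle $X$.
\end{claim}
Maintain a set $Q$ of valid strings of length at most $s$, initially empty. By asking $O$ about all pairs in $Q$, we learn the bits of all members except at most one of each length. There are at most $\log s$ lengths, so at most $s$ assignments of bits to $Q$ remain possible.

In one round, run $M$ under each remaining assignment for at most $s$ steps. Answer queries to $A$ about invalid strings negatively. Stop a run when it asks $A$ about a valid string outside $Q$. At the end of the round add all these strings to $Q$.

In every round one of the assignments is correct. Its run follows the true computation, and either finishes or adds a new query of that computation to $Q$. So in round $s+1$ it finishes, and $w$ is one of the at most $s$ outputs of that round. Since $|Q|\leq s(s+1)$, the procedure takes polynomial time. The string $w$ is specified by $M,m,s$ and its position among the outputs, which proves the claim.

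By Claim \ref{c.trace} and Lemma \ref{l.high}, $A$ is not high relative to $X$. Suppose $\cp^X\subseteq\dt^{A\oplus X}(n^c)$, and fix an integer $K>e(c+1)$. Let $x_m$ be the first string of length $K\log m$ that no shorter program prints in $m^K$ steps with oracle $X$. The set $\{\langle1^m,i\rangle:x_m[i]=1\}$ is in $\cp^X$. So for large $m$ the oracle $A\oplus X$ prints $x_m$ within $m^{c+1}$ steps. Claim \ref{c.trace} now contradicts the choice of $x_m$.
\end{proof}

\section{Discussion}

Let $\theta$ be the infimum of the $a$ such that every $\log^an\pdeep$ set is useful relative to some oracle. Theorems \ref{t.useful} and \ref{t.sparse} give $1\leq\theta\leq2$. The lower value is attained if $\cp=\cnp$, and the upper one relative to the oracle of Theorem \ref{t.oracle}. We do not know whether a standard hardness assumption gives $\theta=2$ without an oracle, or whether the factor $\log^{(2)}n$ in Theorem \ref{t.useful} is needed.

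The partner in Theorem \ref{t.join} is $\low$, and our proof does not make it low for $\ce$. Whoever opens one lock receives the next tree, and computing that tree may take superpolynomially longer than opening the lock did. It remains to characterise the sets that have a partner low for $\ce$.

Finally, we do not know whether a set in $\cexp$ that is high relative to some oracle must be high relative to a low one.

\end{document}
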